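# On the complexity of averaging under local permutations and its application to smart meter forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *adjusted error* compares two time series after rearranging one of them so that no reading moves more than $w$ places. We study the problem of finding a series that minimises the sum of the $p$th powers of its adjusted errors against $N$ given series of length $n$, for a fixed integer $p\ge1$. The known exact algorithm is exponential in $Nw$, with a base that tends to 4 as $w$ grows.

We prove that for every fixed $w\ge3$ and $\varepsilon>0$ it is NP-hard to approximate the optimum within a factor $n^{p-\varepsilon}$, whereas a factor $4^pn^pN$ is attainable in polynomial time. Under the Strong Exponential Time Hypothesis, for every $\delta>0$ and all sufficiently large $w$, the factor $n^{p-\varepsilon}$ cannot be attained even in time $(4-\delta)^{Nw}$ times a polynomial. For $p\ge2$ the exact problem is NP-hard for every $w\ge1$.

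Additive error behaves quite differently. For readings in $[0,1]$ we come within $\varepsilon$ per reading of the optimum using $2^{O(\varepsilon^{-4})}nN$ arithmetic operations, whatever the value of $w$. For such readings, $O(\varepsilon^{-6})$ independent, identically distributed series suffice to learn a forecast of this accuracy with probability 0.99, whatever the values of $n$ and $w$.

## 1 Introduction

We study how to average time series whose readings may be slightly out of order. The problem comes from household electricity forecasting, where a peak in demand tends to recur at about the same time each week. Haben et al. [7] proposed the *adjusted error*, which lets each reading of a forecast move by up to $w$ places before it is compared with the actual consumption. Charlton, Vukadinović Greetham and Singleton [6] then proposed forecasting with the profile that is closest, in this sense, to $N$ historical profiles. We call the problem of finding it *profile merging*.

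For even exponents $p$, the problem is solved in [6] by a shortest path computation in a graph with at most $(n+1)\big((w+1)\binom{2w}{w}\big)^N$ edges. This is $n\cdot4^{(1+o(1))Nw}$ as $w$ grows. The forecasts in [6] are evaluated with $w=3$ but computed with a limit of 1 and at most 12 profiles, and they keep improving as profiles are added. This raises two questions:

1. Can the merged profile be computed, or approximated, without an exponential dependence on $N$ and $w$?
2. How many historical profiles does a nearly optimal forecast need?

The answer to the first question depends on how the error is measured. For relative error and $w\ge3$, even the factor $n^{p-\varepsilon}$ is NP-hard to achieve (Theorem 1), and the exponent $p$ is sharp (Theorem 4). Under the Strong Exponential Time Hypothesis, the base 4 of the existing algorithm is optimal for large $w$, even for such crude approximations (Theorem 3). For additive error and bounded readings, there is a linear-time approximation scheme whose running time does not depend on $w$ (Theorem 5). The same method answers the second question for bounded, independent, identically distributed profiles: the number needed is bounded independently of $n$ and $w$ (Theorem 7).

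The closest later work is that of Voß, Jain and Albayrak [14], who note the exponential cost of exact merging and compare three subgradient methods empirically. We know of no earlier hardness result or worst-case approximation guarantee for the problem. Averaging under dynamic time warping, which repeats readings but never reorders them, is known to be NP-hard [4,5].

Section 2 defines the problem. Section 3 encodes satisfiability in a set of profiles, first informally and then precisely, and Section 4 adapts the encoding to large $w$. Section 5 contains the algorithms, Section 6 treats forecasting, and Section 7 concludes.

## 2 The profile merging problem

Throughout, $p\ge1$ is a fixed integer, on which implied constants may depend. We write $[n]$ for $\{1,\dots,n\}$.

**Definition 1.** A permutation $\pi$ of $[n]$ is *$w$-local* if $|\pi(t)-t|\le w$ for all $t$. For $x,f\in\mathbb R^n$ put
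$$D^w(x,f):=\min_{\pi\ w\text{-local}}\ \sum_{t=1}^n|x_{\pi(t)}-f_t|^p .$$
The adjusted error of [7] is $D^w(x,f)^{1/p}$. □

**Definition 2.** An instance of MERGE consists of integers $1\le w<n$ and profiles $x^1,\dots,x^N$, each with $n$ non-negative rational readings. We put
$$\mathrm{Cost}(f):=\sum_{j=1}^N D^w(x^j,f),\qquad \mathrm{OPT}:=\min_{f\in\mathbb R^n}\mathrm{Cost}(f).$$
An algorithm has *ratio* $r$ if it always returns a rational $f$ with $\mathrm{Cost}(f)\le r\cdot\mathrm{OPT}$. □

The cost of a given $f$ can be evaluated in polynomial time by solving $N$ assignment problems. Clamping $f$ to the range of the readings never increases its cost, so the minimum is attained within that range.

*Example 1.* Let $w=1$, $p=2$, $x^1=(0,6,0,0)$ and $x^2=(0,0,0,6)$. The pointwise mean has cost 36, each input profile has cost 72, and $(0,0,6,0)$ has cost 0. So the adjusted error violates the triangle inequality, and choosing the best input profile gives no finite ratio. □

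We shall use the following fact about words.

**Lemma 1.** *Suppose the word $g$ is obtained from the word $u$ by a $w$-local permutation. Then the $k$th occurrence of any letter in $g$ is within distance $w$ of its $k$th occurrence in $u$.*

*Proof.* If the $k$th occurrence in $u$ is at $t$, then $g$ has at least $k$ occurrences at positions up to $t+w$. The same holds with $u$ and $g$ exchanged. □

## 3 Reducing satisfiability to profile merging

In this section we prove two theorems.

**Theorem 1.** *Fix $w\ge3$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for MERGE has ratio $n^{p-\varepsilon}$. This holds even when all readings belong to $[n]$ and $N\le n^\varepsilon$.*

**Theorem 2.** *Fix $w\ge1$ and suppose $p\ge2$. For integer readings it is NP-hard to compute $\mathrm{OPT}$ to within additive error 1.*

We first explain the idea on a small case. Away from its ends, the word $2121\cdots$ can be turned into $1212\cdots$ by adjacent exchanges in two ways: every 1 moves left and every 2 moves right, or the reverse. Changing from one way to the other in mid-word leaves a mismatch. A periodic profile can therefore carry a bit over a long distance at no cost. Small irregularities in the profiles will make these bits interact.

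The ends of the word would normally dictate the bit. We free it by fading the readings linearly to zero over $m$ steps, which produces $O(m)$ errors of constant size. A mismatch at full amplitude is an error of size about $m$. If the constraints on the bits are unsatisfiable and are repeated $m$ times, then $m$ such errors occur, and the costs in the two cases differ by a factor of order $m^p$. Repetition is used in a related way in [5], to make a choice of shifts outweigh boundary effects.

### 3.1 Layouts

**Definition 3.** Let $h$ and $q=2h$ be integers with $h\le w<q$. A *block* is an ordering of the letters $1,\dots,q$. A *core* is a sequence of blocks that begins and ends with the identity block $12\cdots q$, and in which consecutive blocks are equal or differ by one adjacent exchange. The core contains designated disjoint *sites*, each a run of seven equal blocks. The three central blocks of a site form its *centre*.

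Given $m\ge w$ and $K\ge1$, the *background* consists of $m$ identity blocks, $K$ copies of the core, and $m+1$ identity blocks. Let its length be $n+q$, and call its $i$th entry *token $i$*. We identify each part of the background with its set of positions.

A *layout* consists of $N$ words of length $n$, of two kinds.

- An *anchor* contains tokens $1,\dots,n$, and the *home* of token $i$ is position $i$. Word 1 is an anchor, called the *reference*.
- A *carrier* contains tokens $h+1,\dots,h+n$, and the home of token $i$ is position $i-h$.

Tokens start at home. At each site, each word may then undergo one *move*: a token is taken out and reinserted fewer than $q$ places away, and the tokens it passes shift by one place. A move starts and ends at positions of the centre. The same moves are made in all copies of the core.

The profiles of the layout are
$$x^j_t:=a(t)\cdot(\text{letter at position }t\text{ of word }j),\qquad a(t):=\min\{t,\ n+1-t,\ m\}.\qquad\square$$

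Equal letters within a site are $q$ places apart, so moves never change the order of tokens with the same letter.

**Definition 4.** *Offsets* are integers $s_{j,v}$, for $j\in[N]$ and $v\in[q]$, such that $s_{1,v}=0$, and $\sum_v s_{j,v}$ is 0 for anchors and $h$ for carriers. They are *proper* if they vanish on anchors and lie in $\{0,1\}$ on carriers.

If token $i$ has letter $v$, its *partner* in word $j$ is the token with letter $v$ lying $s_{j,v}$ blocks after $i$, provided word $j$ contains that token. Token $i$ *fits* at position $t$ if each of its partners stands, in its own word, within distance $w$ of $t$.

A *placement* is a permutation $\rho$ of $[n]$ that maps each centre to itself, fixes every other position, and is such that each token $i\in[n]$ fits at $\rho(i)$. □

The next two lemmas relate placements to forecasts, one in each direction.

**Lemma 2 (from placements to forecasts).** *If some proper offsets admit a placement, then $\mathrm{OPT}\le4mN(qw)^p$.*

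*Proof.* Let $f_{\rho(i)}$ be $a(\rho(i))$ times the letter of token $i$. In each word, pair the forecast position $\rho(i)$ with the position of the partner of $i$. For an anchor this is a $w$-local permutation.

For a carrier $j$ some positions remain unpaired. At the left end, there is one forecast position for each $v\le h$ with $s_{j,v}=0$, and one carrier position for each $v>h$ with $s_{j,v}=1$. These are equally numerous because $\sum_vs_{j,v}=h$, and all lie among the first $h$ positions. Pair them arbitrarily. The last $h$ positions are treated in the same way, with the two sets of letters exchanging roles.

Partners have equal letters, and $a$ changes by at most 1 per step, so their values differ by at most $qw$. The same bound holds for the extra pairs, whose values lie between 1 and $qh$. The error is zero outside the first and last $m+w$ positions, and $2(m+w)\le4m$. □

Say that $w$-local permutations $\pi^1,\dots,\pi^N$ *agree* on a copy $J$ of the core if, for each $t\in J$, the letter at position $\pi^j(t)$ of word $j$ is the same for all $j$.

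**Lemma 3 (from forecasts to placements).** *Let $\pi^1,\dots,\pi^N$ be $w$-local and let $J$ be a copy of the core.*

1. *If they do not agree on $J$, then $\sum_{t\in J}\sum_j|x^j_{\pi^j(t)}-f_t|^p\ge(m/2)^p$ for every $f$.*
2. *If they agree on $J$, there are offsets for which the tokens $i$ of the centres in $J$ have partners in every word and fit at distinct positions $\rho(i)\in J$.*

*Proof.* We have $a=m$ within distance $w$ of $J$. Different letters there have values at least $m$ apart, which gives the first part.

For the second part, replace each $\pi^j$ by the permutation that yields the same rearranged word and keeps equal letters in order. It is $w$-local by Lemma 1.

Let $e_{j,v}(t)$ be the number of occurrences of $v$ among the first $t$ letters of the $j$th rearranged word, plus 1 if word $j$ is a carrier and $v\le h$. If the $t$th letter is $v$, it is then the token from block number $e_{j,v}(t)$. Also $\sum_ve_{j,v}(t)$ equals $t$ for an anchor and $t+h$ for a carrier.

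By agreement, $s_{j,v}:=e_{j,v}(t)-e_{1,v}(t)$ is constant for $t\in J$, and these numbers are offsets. A token $i$ of a centre stands in that centre in the reference. Since $w<q$, it is sent to a position $\rho(i)\in J$. The token sent to $\rho(i)$ from word $j$ is its partner, which therefore stands within distance $w$ of $\rho(i)$. □

When $h<w$ we include two *range sites* for every letter $v$. Write $i$ for the token with letter $v$ in the middle block of the site. At the first site the reference moves $i$ to position $i-w$, and at the second it moves $i$ to position $i+w$. No other word moves there.

**Lemma 4.** *If the core has range sites, the offsets given by Lemma 3 are proper.*

*Proof.* At the first site $\rho(i)\le i$, so every partner of $i$ stands at or before $i+w$. In the other anchors, token $i+q$ stands at $i+q>i+w$. In carriers, token $i+2q$ stands at $i+3h>i+w$. Later tokens with the same letter are further right. Hence $s_{j,v}\le0$ for anchors and $s_{j,v}\le1$ for carriers.

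At the second site $\rho(i)\ge i$, while in all other words token $i-q$ stands before $i-w$. Hence $s_{j,v}\ge0$. □

*Remark 1.* Suppose $h<w$ and the offsets are proper. The home of a partner of $i$ is at distance 0 or $h$ from $i$, or possibly $h\pm1$ where consecutive blocks differ. Shifts by one place occur only inside sites, where the blocks are equal. So token $i$ fits at position $i$, except possibly when one of its partners is the token reinserted by a move. It also fits there at range sites. Centres are at least four blocks apart, so placements can be constructed one site at a time. □

### 3.2 Hardness of approximation

Take $w\ge3$ and $h=w-1$, so that $q=2w-2>w$. All blocks are identity blocks. Besides the range sites we use three kinds of *constraint site*. In the table, $j\ne j'$ are carriers, $i$ is the token with letter $v$ in the middle block, and "$i\to t$" moves token $i$ to position $t$.

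| Constraint | First move | Second move |
|---|---|---|
| $s_{j,v}=0$ | word $j$: $i+q\to i+w+1$ | reference: $i\to i-w$ |
| $s_{j,v}=1$ | word $j$: $i\to i-w-1$ | reference: $i\to i+w$ |
| $s_{j,v}\le s_{j',v}$ | word $j$: $i+q\to i+w+1$ | word $j'$: $i\to i-w$ |

Each first move has length 2. The second moves have lengths $w$, $w$ and 1.

**Lemma 5.** *If proper offsets violate the constraint of a site, then its token $i$ fits nowhere. If they satisfy all the constraints, then they admit a placement.*

*Proof.* If a constraint is violated, both reinserted tokens are partners of $i$, and they stand $2w+1$ apart.

Suppose the constraint holds. At a site of the first two kinds, take $\rho$ to be the identity. The reinserted token of the reference is at distance $w$ from $i$. That of word $j$ is the partner of $i+q$ or of $i-q$ respectively, and stands at distance $w-3$ from it. Remark 1 covers the other partners.

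At a site of the third kind with $s_{j,v}=0$, the identity works again. Word $j$ is as in the first kind, and no token of word $j'$ is displaced by more than one place.

It remains to treat $s_{j,v}=s_{j',v}=1$. Let $\rho$ exchange $i$ and $i+1$. The partner of $i$ in word $j$ is at distance $w$ from $\rho(i)=i+1$. The only other displaced token that can be a partner of $i$ or $i+1$ is token $i+q+1$ of word $j$, which stands at distance $h$ from $\rho(i+1)=i$. Their remaining partners are at home, and so within distance $h+1=w$. Every other token is fixed by $\rho$, and its partners are displaced by at most one place. □

*Proof (Theorem 1).* We reduce from 3-SAT. For every carrier impose $s_{j,v}=1$ for $4\le v\le h+2$, and $s_{j,v}=0$ for $v>h+2$. Proper offsets then have $s_{j,v}=1$ for exactly one $v\in\{1,2,3\}$, which we call the *colour* of the carrier. Further sites can forbid a colour, or require that if one carrier has colour $v$ then so does another.

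For each variable $z$ and each ordered pair $(b,c)$ of distinct colours, create a carrier $(z,b,c)$ and forbid it the third colour. For all distinct colours $b,c,d$ require that

- $(z,b,c)$ has colour $b$ if and only if $(z,b,d)$ does, and
- $(z,b,d)$ has colour $d$ if and only if $(z,c,d)$ does.

These requirements connect the six carriers of $z$ and leave exactly two possibilities. Either all six take their first colour, which we read as "$z$ is true", or all take their second.

For each clause create a carrier. If its $v$th literal is $z$, require that colour $v$ on the clause implies colour $v$ on a carrier $(z,v,c)$. If the literal is $\neg z$, use a carrier $(z,b,v)$ instead. Proper offsets satisfying all the constraints exist exactly when the formula is satisfiable.

Let $L$ be the length of the core and take $K=m$, so that $n=m(L+2q)$. For a satisfiable formula, Lemmas 5 and 2 give
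$$\mathrm{OPT}\le4mN(qw)^p.\tag{1}$$
For an unsatisfiable formula, Lemmas 3, 4 and 5 show that no choice of $w$-local permutations agrees on any copy of the core. Hence
$$\mathrm{OPT}\ge m(m/2)^p.\tag{2}$$
The ratio of these bounds is $n^p/A$, where $A:=4N\big(2qw(L+2q)\big)^p$ does not depend on $m$ and is polynomial in the size of the formula. Choose a polynomially large $m\ge w$ with $m^\varepsilon>A$. The ratio then exceeds $n^{p-\varepsilon}$, so evaluating the cost of an approximate solution decides the formula. Finally $N\le A<n^\varepsilon$, and all readings are at most $qm\le n$. □

### 3.3 Exact merging for every adjustment limit

*Proof (Theorem 2).* We reduce from maximum cut. Given a graph with edge set $E\neq\emptyset$, take $h=w$, identity blocks and no moves. The words are the reference and one carrier per vertex.

For each ordered pair $(j,j')$ of adjacent vertices create a site, and let $i$ be the token with letter 1 in its middle block. *Mark* token $i$ in word $j$ and token $i+q$ in word $j'$, by adding 1 to their readings.

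A forecast position at which $N$ equal letters of full amplitude meet, $r$ of them marked, has minimum cost
$$\varphi(r):=\min_{y\in\mathbb R}\big(r|1-y|^p+(N-r)|y|^p\big).$$
For $r=1$ the minimiser is $y=1/\big(1+(N-1)^{1/(p-1)}\big)\ge1/N$. Using this $y$ for $r=2$ gives $\varphi(2)\le2\varphi(1)-Ny^p$. Thus $\gamma:=2\varphi(1)-\varphi(2)\ge N^{1-p}$.

Under proper offsets, the two marks of a site are partners of the same token exactly when $s_{j,1}=0$ and $s_{j',1}=1$. If the bits $s_{j,1}$ define a cut of size $c$, the minimum cost of one copy of the core is therefore
$$C(c):=4|E|\varphi(1)-\gamma c\le4|E|.$$

Let $c^*$ be the size of a maximum cut. Any bits $s_{j,1}$ extend to proper offsets, and the identity is a placement for these. The proof of Lemma 2, with the best forecast values at positions that receive marks, gives
$$\mathrm{OPT}\le K\,C(c^*)+4mN(qw)^p.$$

For the lower bound take $m=8|E|+w+1$. A copy on which the permutations disagree costs at least $((m-1)/2)^p\ge C(c^*)$. Now consider a copy on which they agree. Equal letters are $2w$ apart, so a $w$-local permutation cannot reverse their order. The replacement in the proof of Lemma 3 therefore changes nothing, and partners do meet at the positions $\rho(i)$. The offsets are proper, because a partner in a carrier stands at distance $|2s_{j,v}-1|\,w$ from the partner in the reference, and this is at most $2w$. Such a copy also costs at least $C(c^*)$.

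With $K=16mN^p(qw)^p$ we obtain $C(c^*)\le\mathrm{OPT}/K\le C(c^*)+\gamma/4$, and $1/K\le\gamma/16$. The numbers $\varphi(1)$ and $\varphi(2)$ can be computed to the required precision by bisection. So an estimate of OPT to within 1 determines $c^*$. □

## 4 Generalisation to large adjustment limits

A carrier has $\binom{2h}{h}$ choices of proper offsets. When $h$ is close to $w$, this is close to the number $\binom{2w}{w}$ of states that the algorithm of [6] keeps for each profile. We now use almost all of this capacity. As in the lower bounds of Lokshtanov, Marx and Saurabh [12], we carry a truth assignment along a long instance and test one clause at a time.

The *Strong Exponential Time Hypothesis* (SETH) [9] asserts that for every $\lambda<2$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be decided in time $\lambda^\nu\nu^{O(1)}$.

**Theorem 3.** *Assume SETH and let $0<\delta<3$. For every sufficiently large fixed $w$ and every $\varepsilon>0$, no algorithm for MERGE with ratio $n^{p-\varepsilon}$ runs in time $(4-\delta)^{Nw}$ times a polynomial in the input size.*

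Before proving the theorem we construct a site that tests a clause. Fix $k$, put $h=w-k-1$, and let $w$ be large enough that $q>w+1$. Words $1,\dots,k$ are anchors, and the core has range sites.

Regard the proper offsets of the carriers as Boolean variables. Consider a clause with $\ell\le k$ literals, on variables $s_{j_r,v_r}$ for $r\in[\ell]$, where the carriers $j_r$ are distinct and the letters $v_r$ are distinct. Each block of its site begins with a spare letter followed by $v_1,\dots,v_\ell$.

Translate the numbering of tokens and positions so that the middle block begins with tokens $0,1,\dots,\ell$. Put
$$\alpha:=\ell-1-w,\qquad\beta:=1+w.$$
For each $r$ we make two moves.

- If literal $r$ is positive, carrier $j_r$ moves token $r$ to $\alpha$, and anchor $r$ moves token $r$ to $\beta$.
- If literal $r$ is negative, carrier $j_r$ moves token $r+q$ to $\beta$, and anchor $r$ moves token $r$ to $\alpha$.

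These moves stay in the centre and have length at most $w+1<q$.

**Lemma 6.** *If proper offsets falsify the clause, tokens $1,\dots,\ell$ do not fit at distinct positions. If they satisfy it, a placement exists at this site.*

*Proof.* If literal $r$ is false, token $r$ has partners at both $\alpha$ and $\beta$. It then fits only in $[\beta-w,\alpha+w]=[1,\ell-1]$, which cannot hold $\ell$ tokens.

Otherwise choose one true literal. Place its token at $\ell$ if the literal is positive and at 0 if it is negative. Place the tokens of the other literals at $1,\dots,\ell-1$, and the spare token at the remaining position of $\{0,\dots,\ell\}$. Fix all other tokens.

Positions $1,\dots,\ell-1$ are within distance $w$ of both $\alpha$ and $\beta$. Position $\ell$ is within $w$ of $\beta$, and position 0 is within $w$ of $\alpha$. This deals with the reinserted tokens of the anchors, and of the carriers of false literals.

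For a true literal $r$, the carrier's reinserted token is the partner of $r-q$ if the literal is positive and of $r+q$ if it is negative. It started at distance $h$ from that position and moved in its direction by at most $k+2$ places, so it is within distance $w$.

Every other partner at this site is within distance $h+k+1=w$, since $\rho$ displaces tokens by at most $k$ and shifts displace them by one. □

We also need the sparsification lemma [10], in the form used in [9]. For every $k$ and $\eta>0$ there is a constant $c$ with the following property. In time $2^{\eta\nu}\nu^{O(1)}$, a $k$-CNF formula on $\nu$ variables can be written as a disjunction of at most $2^{\eta\nu}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $c$ clauses.

*Proof (Theorem 3).* Choose $\eta>0$ with $\lambda:=2^{2\eta}(4-\delta)^{(1+\eta)/2}<2$, and let $k$ be given by SETH for this $\lambda$. Sparsify the input formula. In each resulting formula, a variable shares clauses with at most $\Delta:=kc$ others.

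Arrange the variables in an array with $q$ columns and
$$R:=\left\lceil\frac{\nu+\Delta q}{q-\Delta}\right\rceil$$
rows, so that variables sharing a clause occupy distinct rows and distinct columns. This can be done greedily, because at most $\Delta(q+R)$ cells are forbidden to any variable and $Rq-\Delta(q+R)\ge\nu$. Fill the empty cells with dummy variables. Each row will be a carrier and each column a letter, so $N=R+k$.

Proper offsets have exactly $h$ ones in each row. To meet this condition we use Knuth's balancing method [11]. As longer and longer prefixes of a row are complemented, its number of ones passes in unit steps from some $b$ to $q-b$, so at some point it equals $h$. We try all $(q+1)^R$ choices of one prefix per row, negating the corresponding variables in the formula. The formula is satisfiable exactly when one of these variants is satisfied by proper offsets.

For each variant, build a core containing the range sites and one site per clause. Successive sites can be joined by at most $q^2$ blocks, each differing from the last by an adjacent exchange. Choose $K=m$ as in the proof of Theorem 1. Remark 1 and Lemmas 2, 3, 4 and 6 give (1) if proper offsets satisfy the variant, and (2) otherwise. The instance has size polynomial in $\nu$, and an algorithm with ratio $n^{p-\varepsilon}$ distinguishes the two cases.

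Since $q=2(w-k-1)$, every sufficiently large fixed $w$ gives
$$Nw\le(1+\eta)\nu/2+O(1),\qquad(q+1)^R=O(2^{\eta\nu}).$$
An algorithm as in the theorem would thus decide $k$-SAT in time $\lambda^\nu\nu^{O(1)}$, a contradiction. □

## 5 Approximate merging

From now on $w$ is part of the input.

### 5.1 Relative error

The exponent of $n$ in Theorem 1 cannot be increased. We show this with a shifted grid, as in [8].

**Theorem 4.** *MERGE has a deterministic polynomial-time algorithm with ratio $4^pn^pN$.*

*Proof.* Scale the readings to integers. For $\Delta=1,2,4,\dots$ and $\theta\in\{0,\dots,\Delta-1\}$, give a reading $x$ the label $\lfloor(x+\theta)/\Delta\rfloor$. Each label changes at most once as $\theta$ increases, so each $\Delta$ yields at most $nN+1$ labellings, which are easily listed.

Call a labelling *good* if some word is a $w$-local rearrangement of all $N$ words of labels. By Lemma 1 this holds exactly when two conditions are met. First, each label occurs equally often in all the words. Second, the pairs (label, $k$) can be given distinct positions in $[n]$, each within distance $w$ of the $k$th occurrence of that label in every word. This is a bipartite matching problem.

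Stop at the first $\Delta$ with a good labelling, and let $f$ be the corresponding rearrangement of $x^1$. Then $\mathrm{Cost}(f)\le nN(\Delta-1)^p$.

In an optimal solution, let $\lambda_t$ be the difference between the largest and smallest readings matched to position $t$. Then $\sum_t\lambda_t^p\le2^p\,\mathrm{OPT}$, so Hölder's inequality gives
$$\Lambda:=\sum_t\lambda_t\le2n^{1-1/p}\,\mathrm{OPT}^{1/p}.$$
The readings matched to $t$ receive different labels for at most $\lambda_t$ values of $\theta$. Hence every $\Delta>\Lambda$ has a good labelling. The algorithm therefore stops after polynomially many rounds with $\Delta-1\le2\Lambda$, and the ratio follows. □

### 5.2 Reducing the adjustment limit

For the rest of the paper all readings lie in $[0,1]$. A matched pair then costs at most 1, and changing one of its values by $\eta$ within $[0,1]$ changes its cost by at most $p\eta$.

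**Theorem 5.** *For readings in $[0,1]$ and $0<\varepsilon\le1$, a deterministic algorithm finds $f\in[0,1]^n$ with $\mathrm{Cost}(f)\le\mathrm{OPT}+\varepsilon nN$ using $2^{O(\varepsilon^{-4})}nN$ arithmetic operations. The implied constant depends only on $p$.*

To remove the dependence on $w$ we want to round times as well as values. Rounding times slightly enlarges the adjustment limit, and the hard instances above are sensitive to a single place. We therefore show first that for bounded readings the original limit can be restored cheaply.

Define the *excess* of a displacement $d$ to be $\max\{0,\lceil|d|/w\rceil-1\}$. The excess of a permutation $\pi$ is the sum of the excesses of its displacements $\pi(t)-t$.

**Lemma 7.** *A permutation of excess $X$ can be made $w$-local by changing at most $2X$ of its values.*

*Proof.* Suppose $X>0$, and take $t$ with $L:=|\pi(t)-t|$ largest. By reflection we may assume $\pi(t)=t+L>t+w$. Since $\pi$ is a bijection, some $t'>t+w$ has $\pi(t')\le t+w$. Put $L':=t'-\pi(t')$, so that $0<L'\le L$.

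Exchange the images of $t$ and $t'$. The new displacements $d_1=\pi(t')-t$ and $d_2=\pi(t)-t'$ satisfy
$$w-L'<d_1\le w,\qquad d_2<L-w,\qquad d_2=L-L'-d_1\ge-w.$$
So $|d_1|\le\max\{w,L'\}$ and $|d_2|\le\max\{w,L-w\}$, and the excess falls by at least one. Repeat. □

**Lemma 8 (stability in the adjustment limit).** *Let $x,f\in[0,1]^n$. For integers $w,Q\ge1$ and $0\le d\le w$,*
$$D^w(x,f)\le D^{w+d}(x,f)+\Big(\frac pQ+\frac{16Qd}{w}\Big)n .$$

*Proof.* If $n\le w$ every permutation is $w$-local, so assume $n>w$. Let $\pi$ attain $D^{w+d}(x,f)$. Divide $[n]$ into at most $2n/w$ intervals of at most $w$ positions, and $[0,1]$ into $Q$ intervals of length $1/Q$.

Group the positions $t$ with $|\pi(t)-t|>w$ by the sign of the displacement, the interval containing $t$, and the interval containing $f_t$. There are at most $4Qn/w$ groups.

Consider a group $t_1<\dots<t_r$ with positive displacements; the negative case is symmetric. Let $u_1<\dots<u_r$ be its images in increasing order. Then
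$$t_i+w<u_i\le t_i+w+d .$$
The $t_i$ differ by less than $w$, so $0<u_i-t_k<3w$ for all $i$ and $k$.

Send $t_{i+d}$ to $u_i$ for $1\le i\le r-d$. Since $t_{i+d}\ge t_i+d$, these displacements are at most $w$. Match the remaining positions and images of the group arbitrarily. There are at most $d$ such pairs, each of excess at most 2.

Do this in every group. Each reading of $x$ is now paired with a value of $f$ within $1/Q$ of its former one, so the cost rises by at most $pn/Q$. The new permutation has excess at most $8Qdn/w$. By Lemma 7 it can be made $w$-local at a further cost of at most $16Qdn/w$. □

### 5.3 Merging in linear time

We now cut time into segments, as in [2,8], and replace each segment by a description of bounded size.

**Definition 5.** Let $Q\ge2$ be an integer and $d:=\max\{1,\lfloor w/Q^2\rfloor\}$. Divide $[n]$ into consecutive *cells* of length $d$, and group these into *segments* of $2Q^3$ cells. The last cell and the last segment may be shorter.

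Two cells are *compatible* if they contain positions at distance at most $w$. For a segment $I$, let $T_I(x,f)$ be the minimum of $\sum_{t\in I}|x_{\pi(t)}-f_t|^p$ over the permutations $\pi$ of $I$ for which $t$ and $\pi(t)$ always lie in compatible cells.

The *sketch* $\hat x$ of $x\in[0,1]^n$ is formed cell by cell. In a cell of length $\ell$, round the entries down to multiples of $1/Q$ and sort them increasingly. Then divide the cell into runs of length $\lceil\ell/Q\rceil$, the last possibly shorter, and replace each entry by the first entry of its run. Finally put
$$S(x,f):=\sum_IT_I(\hat x,\hat f).\qquad\square$$

A sketch is its own sketch. On one cell it is determined by a non-decreasing sequence of at most $Q$ values from a set of size $Q+1$, giving at most $\binom{2Q}{Q}\le4^Q$ possibilities. On one segment there are therefore at most $4^{2Q^4}$ sketches.

**Lemma 9.** *For all $x,f\in[0,1]^n$ we have $|D^w(x,f)-S(x,f)|\le(5p+34)\,n/Q$.*

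*Proof.* Write $D_I^w$ for $D^w$ applied to the restrictions of $x$ and $f$ to $I$. We make three comparisons.

First, $D^w(x,f)\le\sum_ID^w_I$. Conversely, a $w$-local permutation has equally many pairs crossing a boundary in each direction, and at most $w$ in each. On either side, their ends lie among the $w$ positions next to the boundary. Pairing these ends with each other on each side keeps the permutation $w$-local and costs at most $2w$. Remove the boundaries one at a time in this way. Since $d\ge w/(2Q^2)$, full segments have length at least $Qw$, so
$$0\le\sum_ID^w_I-D^w(x,f)\le2n/Q .$$

Second, $D_I^{w+2(d-1)}\le T_I(x,f)\le D^w_I$ by the definition of compatibility. As $2(d-1)\le2w/Q^2\le w$, Lemma 8 gives
$$0\le D^w_I-T_I(x,f)\le(p+32)|I|/Q .$$

Third, sorting within cells does not change $T_I$. Rounding changes the entries of a cell of length $\ell$ by at most $\ell/Q$ in total. Flattening changes at most $\lceil\ell/Q\rceil-1\le\ell/Q$ entries of each run, each by at most the rise over that run, and these rises sum to at most 1. Applying this to both vectors,
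$$|T_I(x,f)-T_I(\hat x,\hat f)|\le4p|I|/Q .$$
Adding the three bounds proves the lemma. □

*Proof (Theorem 5).* Take $Q=\lceil2(5p+34)/\varepsilon\rceil$, and compute the sketches of the profiles by counting sort in $O(QnN)$ operations. On each segment $I$, try every sketch $g$ and keep one that minimises $\sum_jT_I(\hat x^j,g)$. Let $f$ be the concatenation of the chosen sketches.

Then $f$ minimises $\sum_jS(x^j,\cdot)$ over $[0,1]^n$. Applying Lemma 9 to $f$ and to an optimal profile gives $\mathrm{Cost}(f)\le\mathrm{OPT}+\varepsilon nN$.

Each value $T_I(\hat x^j,g)$ is the optimum of a transportation problem between at most $2Q^4$ runs on each side, with the run lengths as supplies and demands. Minimum cost flow can be solved in a number of arithmetic operations polynomial in the size of the graph alone [13], which here is $Q^{O(1)}$. There are at most $n$ segments, so the total is $2^{O(Q^4)}nN$. □

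### 5.4 A polynomial-time method for large adjustment limits

When $w$ is large, the enumeration can be replaced by a linear program of the kind used for discrete Wasserstein barycentres [1].

**Theorem 6.** *For readings in $[0,1]$, a deterministic polynomial-time algorithm finds $f$ with $\mathrm{Cost}(f)\le\mathrm{OPT}+O(w^{-1/4})\,nN$.*

*Proof.* Let $Q=\lceil w^{1/4}\rceil$, $d=\lceil w^{1/2}\rceil$ and $V=\{0,1/Q,\dots,1\}$. Use non-negative variables $y(t,v)$ and $z^j(u,t,v)$, where $v\in V$ and $u,t\in[n]$ with $|u-t|\le w$. Minimise $\sum_{j,u,t,v}|x^j_u-v|^p\,z^j(u,t,v)$ subject to
$$\sum_vy(t,v)=1,\qquad\sum_uz^j(u,t,v)=y(t,v),\qquad\sum_{t,v}z^j(u,t,v)=1 .$$
Rounding an optimal profile to $V$ shows that the minimum is at most $\mathrm{OPT}+pnN/Q$.

Divide $[n]$ into at most $2n/d$ cells of length at most $d$. For a cell $C$ put $Y_v:=\sum_{t\in C}y(t,v)$, and give $f$ the value $v$ at $\lfloor Y_v\rfloor$ positions of $C$. At most $Q$ positions are left over, and they receive the value 0.

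Profile $j$ sends total mass $Y_v$ to the value $v$ in $C$. Redirect $\lfloor Y_v\rfloor$ units of it to the positions just given that value, and the remainder to the leftover positions, so that each position receives one unit. This gives a doubly stochastic matrix supported on displacements of at most $w+d$. Its cost exceeds profile $j$'s share of the objective by at most $2Qn/d$.

By Birkhoff's theorem the matrix is an average of permutation matrices within its support, so its cost is at least $D^{w+d}(x^j,f)$. Lemma 8 now gives
$$\mathrm{Cost}(f)\le\mathrm{OPT}+\Big(\frac{2p}{Q}+\frac{2Q}{d}+\frac{16Qd}{w}\Big)nN,$$
and each term in the brackets is $O(w^{-1/4})$. □

## 6 Application to smart meter forecasts

A forecast is judged against a future profile. Suppose that a household's historical profiles and its next profile $x$ are drawn independently from one distribution on $[0,1]^n$. The readings within a profile may depend on each other arbitrarily. The *risk* of a forecast is its expected cost per reading,
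$$\mathcal R(f):=\mathbb E\,D^w(x,f)/n .$$
A forecast has $n$ free values and is scored using the best of exponentially many permutations, so one might expect long profiles or large limits to need more history. The following bound depends on neither.

**Theorem 7.** *Let $x^1,\dots,x^N$ be independent samples from a distribution on $[0,1]^n$, and let $0<\eta<1$. With probability at least $1-\eta$, every $f\in[0,1]^n$ with $\mathrm{Cost}(f)\le\mathrm{OPT}+\varepsilon nN$ satisfies*
$$\mathcal R(f)\le\inf_g\mathcal R(g)+\varepsilon+C_pN^{-1/6}+\sqrt{2\ln(1/\eta)/N},$$
*where $C_p$ depends only on $p$.*

We use two standard inequalities [3]. First, take $M$ functions with values in $[0,1]$. The largest absolute difference between their sample means and their expectations has expectation at most $\sqrt{\ln(2M)/(2N)}$. Second, suppose a function of $N$ independent variables changes by at most $1/N$ when one variable changes. By McDiarmid's inequality, it exceeds its expectation by more than $\sqrt{\ln(1/\eta)/(2N)}$ with probability at most $\eta$.

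*Proof.* Put
$$Z:=\sup_{f\in[0,1]^n}\big|\mathrm{Cost}(f)/(nN)-\mathcal R(f)\big| .$$
By clamping, the infimum of $\mathcal R$ may be taken over $[0,1]^n$. So every $f$ as in the statement has $\mathcal R(f)\le\inf_g\mathcal R(g)+\varepsilon+2Z$.

On a segment $I$ there are at most $4^{2Q^4}$ functions $x\mapsto T_I(\hat x,g)/|I|$, one for each sketch $g$, and they take values in $[0,1]$. Their largest deviation therefore has expectation at most $2Q^2/\sqrt N$. Averaging over the segments with weights $|I|/n$ and applying Lemma 9,
$$\mathbb EZ\le\frac{2(5p+34)}{Q}+\frac{2Q^2}{\sqrt N}.$$
With $Q=\lceil N^{1/6}\rceil+1$ this is $O(N^{-1/6})$. Changing one profile changes $Z$ by at most $1/N$, so McDiarmid's inequality completes the proof. □

With $\varepsilon=0$ the theorem applies to the permutation merge forecast of [6], when the same limit is used to build and to evaluate it. Together with Theorem 5, it shows that $O(\varepsilon^{-6})$ profiles and $2^{O(\varepsilon^{-4})}n$ operations give, with probability 0.99, a forecast whose risk is within $\varepsilon$ of the best possible.

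## 7 Conclusions

For every fixed $w\ge3$ we determined the exponent of $n$ in the best polynomial-time approximation ratio for profile merging, assuming $\mathrm P\ne\mathrm{NP}$. This includes the parameters $w=3$ and $p=4$ with which forecasts are evaluated in [6]. Under SETH we showed that, for large $w$, the base 4 in the running time of the exact algorithm cannot be lowered, even for ratio $n^{p-\varepsilon}$.

For bounded readings and additive error, we gave a linear-time scheme and a sample bound, both independent of the adjustment limit. The scheme's constant is too large for direct use, and we have not tested any of the algorithms on meter data.

For $w=1$ and $w=2$ we proved only that exact merging is NP-hard when $p\ge2$. Whether these two cases admit a constant ratio remains open, as do the best exponents in Theorems 5, 6 and 7.

## References

1. E. Anderes, S. Borgwardt, and J. Miller. Discrete Wasserstein barycenters: optimal transport for discrete data. *Mathematical Methods of Operations Research*, 84(2):389–409, 2016.
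2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.
3. S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. K. Buchin, A. Driemel, and M. Struijs. On the hardness of computing an average curve. In *Proceedings of SWAT*, 2020. arXiv:1902.08053.
5. L. Bulteau, V. Froese, and R. Niedermeier. Tight hardness results for consensus problems on circular strings and time series. *SIAM Journal on Discrete Mathematics*, 34(3), 2020. arXiv:1804.02854.
6. N. Charlton, D. Vukadinović Greetham, and C. Singleton. On minimum cost local permutation problems and their application to smart meter data. Technical report, 2013.
7. S. Haben, J. Ward, D. Vukadinović Greetham, C. Singleton, and P. Grindrod. A new error measure for forecasts of household-level, high resolution electrical energy consumption. *International Journal of Forecasting*, 30(2):246–256, 2014.
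8. D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.
9. R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.
10. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.
11. D. E. Knuth. Efficient balanced codes. *IEEE Transactions on Information Theory*, 32(1):51–53, 1986.
12. D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 14(2), 2018.
13. É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5(3):247–255, 1985.
14. M. Voß, B. Jain, and S. Albayrak. Subgradient methods for averaging household load profiles under local permutations. In *Proceedings of IEEE PowerTech*, 2019.
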